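# Universally optimal exact designs for interference models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng [*Ann. Statist.* **43** (2015) 501–518] characterized the universally optimal measures of the interference model by a linear equations system. When the optimal proportions are irrational, no exact design solves that system. This paper extends the characterization to universal optimality among exact designs with $n$ blocks, allowing any number of sets of neighbor effects. Under a regularity condition, there is a set of $n$ with bounded gaps for which universally optimal exact designs exist and are precisely the solutions of one linear system. In Zheng's two models this conclusion holds for every block size, every number of treatments and every rational persymmetric covariance matrix. In the classical irrational case the system and the designs are given explicitly. It is also proved that, in this case, a positive proportion of the multiples of any integer admit no universally optimal design.

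## 1. Introduction

In a field trial, the yield of a plot often responds to the treatments on adjoining plots. Interference models keep these neighbor effects out of the treatment comparisons. For $t$ treatments in blocks of size $k$ without guard plots, optimal approximate designs under uncorrelated errors were found by Kunert and Martin (2000) for $k=3,4$, and by Kunert and Mersmann (2011) for $t\ge k\ge5$. Zheng (2015, Theorem 3) extended the linear equations of Kushner (1997) to this model and characterized all universally optimal measures for any covariance matrix. Similar systems are now available for circular designs [Zheng, Ai and Li (2017)], two-dimensional blocks [Hedayat, Xu and Zheng (2017)] and total effects [Kong, Yuan and Zheng (2021); Kong, Zhang and Zheng (2022)].

These systems certify an exact design only if it attains the bound of the approximate theory. For $t\ge k\ge4$ and uncorrelated errors, no design of any size does so, and Zheng (2015, Section 6) concluded for $k=4$ that universally optimal exact designs do not exist. This is correct when a design is compared with all measures. It leaves open whether a design can be universally optimal in the original sense of Kiefer (1975), that is, among all designs with the same number of blocks.

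This paper shows that such designs exist and identifies them by linear equations. The main result is Theorem 2. It applies whether or not the approximate bound is attainable, and its optimality statement has no error term. The quadratic functions and trace bound used below come from Kushner (1997) and Kunert and Martin (2000). For crossover designs, Stufken (1991) combined orthogonal arrays with a nearest-integer rule to obtain optimality within a restricted class. The construction in Section 5 follows that idea, but here the competing class is unrestricted.

Let $H_1,\ldots,H_h$ be real $k\times k$ matrices. The responses of a design $d$ with $n$ blocks are modeled by
$$
Y_d=1_{nk}\mu+(I_n\otimes 1_k)\beta+T_d\tau+\sum_{j=1}^h(I_n\otimes H_j)T_d\lambda_j+\varepsilon. \tag{1}
$$
Here $T_d$ is the plot–treatment incidence matrix and $\tau$ is the vector of direct effects. The errors have mean zero and covariance $I_n\otimes\Sigma$, with $\Sigma$ positive definite. Throughout, $k\ge3$ and $t\ge2$. With $H=(\mathbb I_{i=j+1})$, the *directional* model has $(H_1,H_2)=(H,H')$, and the *undirectional* model has the single matrix $H_1=H+H'$. These are Zheng's two models. Other choices give circular blocks, two-dimensional blocks or longer interference ranges.

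Write $J_a=1_a1_a'$, $B_a=I_a-J_a/a$ and $\tilde B=\Sigma^{-1}-\Sigma^{-1}J_k\Sigma^{-1}/1_k'\Sigma^{-1}1_k$. Let $\mathcal S$ be the set of $t^k$ sequences, and $T_s$ the $k\times t$ incidence matrix of $s\in\mathcal S$. With $H_0=I_k$, put $C_{sij}=T_s'H_i'\tilde BH_jT_s$ and
$$
E_{s00}=C_{s00},\qquad E_{s01}=E_{s10}'=(C_{s01},\ldots,C_{s0h}),\qquad E_{s11}=(C_{sij})_{1\le i,j\le h}.
$$
Let $\mathcal P$ be the set of probability measures $\xi=(p_s)$ on $\mathcal S$. Replacing the subscript $s$ by $\xi$ means averaging with respect to $\xi$. The information matrix for $\tau$ per block is
$$
C_\xi=E_{\xi00}-E_{\xi01}E_{\xi11}^+E_{\xi10}.
$$
Designs with $n$ blocks are identified with the set $\mathcal P_n$ of measures for which all $np_s$ are integers. A subscript $d$ denotes $n$ times the corresponding quantity for the measure, so that $C_d=nC_\xi$.

A member of $\mathcal P$ or $\mathcal P_n$ is *universally optimal* in that class if it maximizes $\Phi(C_\xi)$ there for every $\Phi$ that is concave, invariant under permutations of the treatments, and nondecreasing under scalar multiplication. Two such criteria are the trace ($T$) and the smallest eigenvalue on $1_t^\perp$ ($E$).

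Section 2 develops an upper bound for exact designs. Section 3 derives the linear equations system. Section 4 identifies models and covariance matrices to which it applies. Section 5 gives explicit existence and nonexistence results for type-$H$ covariance matrices, and Section 6 gives examples.

## 2. Pseudo symmetric designs and an integer bound

For $x\in\mathbb R^h$, let $F(x)=I_k+\sum_jx_jH_j$ and $M(x)=F(x)'\tilde BF(x)$. Define
$$
\Delta_s(x)=B_tT_s'M(x)T_sB_t,\qquad W_s(x)=E_{s10}+E_{s11}(x\otimes B_t),
$$
$$
q_s(x)=\operatorname{tr}\Delta_s(x)=\operatorname{tr}[M(x)(\Pi_s-J_k/t)],\qquad \Pi_s=T_sT_s'. \tag{2}
$$
Each $q_s$ is the squared norm of an affine function of $x$. Put
$$
q_\xi^*=\min_xq_\xi(x),\qquad y^*=\max_{\xi\in\mathcal P}q_\xi^*,\qquad y_n=\max_{\xi\in\mathcal P_n}q_\xi^*.
$$

Since $\tilde BT_sB_t=\tilde BT_s$, we have $\Delta_\xi(x)=E_{\xi00}+E_{\xi01}X+X'W_\xi(x)$, where $X=x\otimes B_t$. The columns of $E_{\xi10}$, and hence of $W_\xi(x)$, lie in the range of $E_{\xi11}$. Completing the square therefore gives
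$$
C_\xi=\Delta_\xi(x)-W_\xi(x)'E_{\xi11}^+W_\xi(x)\qquad\text{for every }x. \tag{3}
$$
A measure is *pseudo symmetric* if all the matrices $C_{\xi ij}$ are completely symmetric.

**Lemma 1.** *Let $x$ minimize $q_\xi$.*

(i) *$\operatorname{tr}C_\xi\le q_\xi^*$, with equality if and only if $W_\xi(x)=0$.*

(ii) *If $\xi$ is pseudo symmetric, then $W_\xi(x)=0$ and $C_\xi=q_\xi^*B_t/(t-1)$.*

**Proof.** Part (i) follows from (3). In (ii), the $j$th $t\times t$ block of $W_\xi(x)$ is completely symmetric with zero row sums, so it is a multiple of $B_t$. Its trace is $\frac12\partial q_\xi/\partial x_j=0$, so it vanishes. Then $C_\xi=\Delta_\xi(x)$, which is also a multiple of $B_t$. ∎

The convex function $r(x)=\max_sq_s(x)$ is constant along the common null space of the Hessians of the $q_s$, and coercive on its orthogonal complement. Fix a minimizer $x^*$ of $r$, and put $\mathcal T=\{s:q_s(x^*)=r(x^*)\}$. The next lemma is Kushner's minimax argument.

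**Lemma 2.** *We have $y^*=r(x^*)$. Moreover, $q_\xi^*=y^*$ if and only if $\xi$ is supported on $\mathcal T$ and $\nabla q_\xi(x^*)=0$.*

**Proof.** We have $q_\xi^*\le q_\xi(x^*)\le r(x^*)$, with equality throughout exactly under the stated conditions. Some measure satisfies them, because minimality of $x^*$ places $0$ in the convex hull of $\{\nabla q_s(x^*):s\in\mathcal T\}$. ∎

The orbits of $\mathcal S$ under relabeling of treatments are the *symmetric blocks* $\langle s_1\rangle,\ldots,\langle s_m\rangle$. The function $q_\xi$ depends only on the vector $p=(p_1,\ldots,p_m)$ of their total weights, so we also write $q_p=\sum_ip_iq_{s_i}$. If all $np_i$ are multiples of $t!$, spreading each weight evenly gives a pseudo symmetric design in $\mathcal P_n$. By Lemma 2, the set $\mathcal O=\{p:q_p^*=y^*\}$ is a nonempty polytope.

**Lemma 3.** (i) *There is $c>0$ such that $y^*-q_p^*\ge c\operatorname{dist}(p,\mathcal O)^2$ for every probability vector $p$.*

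(ii) *If $p$ has the same support as $p^*\in\mathcal O$, then*
$$
y^*-q_p^*\le y^*\sum_{i:p_i>0}(p_i-p_i^*)^2/p_i.
$$

**Proof.** (i) Put $a=y^*-q_p(x^*)$ and $v=\nabla q_p(x^*)$. Let $\kappa>0$ bound the norms of all the Hessians. Then
$$
q_p^*\le q_p(x^*-v/\kappa)\le y^*-a-|v|^2/(2\kappa).
$$
Within the simplex, $\mathcal O$ is defined by the linear equations $a=0$ and $v=0$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Thus $\operatorname{dist}(p,\mathcal O)=O(a+|v|)$. Since $a$ is nonnegative and bounded, (i) follows.

(ii) On the support, write $q_{s_i}(x^*+v)=|b_i+A_iv|^2$, where $|b_i|^2=y^*$. Lemma 2 gives $\sum_ip_i^*b_i'A_iv=0$ for all $v$. Hence
$$
q_p(x^*+v)=y^*+\sum_i\big[2(p_i-p_i^*)b_i'A_iv+p_i|A_iv|^2\big].
$$
The $i$th bracket is at least $-y^*(p_i-p_i^*)^2/p_i$. ∎

## 3. The linear equations system for exact designs

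For given $(x,y)$, consider the following equations in the proportions $p_s$:
$$
\sum_sp_s[E_{s00}+E_{s01}(x\otimes B_t)]=yB_t/(t-1), \tag{4}
$$
$$
\sum_sp_s[E_{s10}+E_{s11}(x\otimes B_t)]=0, \tag{5}
$$
$$
\sum_{s\notin\mathcal T}p_s=0. \tag{6}
$$

**Theorem 1.** *The following hold in model (1) for arbitrary $H_1,\ldots,H_h$ and $\Sigma$.*

(i) *A measure is universally optimal in $\mathcal P$ if and only if it satisfies (4)–(6) with $(x,y)=(x^*,y^*)$.*

(ii) *A design in $\mathcal P_n$ that satisfies (4)–(5) with $y=y_n$ and some $x$ is universally optimal in $\mathcal P_n$. If one such design exists, then every universally optimal $\xi\in\mathcal P_n$ has $q_\xi^*=y_n$, and satisfies (4)–(5) with $y=y_n$ at every minimizer $x$ of $q_\xi$.*

**Proof.** Let $(\mathcal D,y)$ be $(\mathcal P,y^*)$ or $(\mathcal P_n,y_n)$. By (3), equations (4)–(5) imply
$$
C_\xi=yB_t/(t-1). \tag{7}
$$
For any $\eta\in\mathcal D$, averaging $C_\eta$ over treatment permutations gives $\operatorname{tr}(C_\eta)B_t/(t-1)$ and does not decrease $\Phi$. Since $\operatorname{tr}C_\eta\le y$, (7) implies universal optimality. This is the argument of Kiefer (1975).

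Suppose that some member of $\mathcal D$ satisfies (7), and let $\xi$ be universally optimal. By $E$-optimality, the $t-1$ eigenvalues of $C_\xi$ on $1_t^\perp$ are all at least $y/(t-1)$. Their sum is at most $q_\xi^*\le y$. Thus $\xi$ satisfies (7), and $q_\xi^*=y$. Lemma 1(i) gives (5) at every minimizer of $q_\xi$, and (3) then gives (4). This proves (ii).

For (i), Lemma 1(ii) supplies a measure satisfying (7). Lemma 2 gives (6) and shows that $x^*$ is a minimizer. ∎

Part (i) contains Theorem 3 of Zheng (2015) and needs no rank conditions. To make use of part (ii), we must show that its system is solvable and that a single $x$ serves all optimal designs.

Let $\mathcal R$ be the real span of the integer vectors $a\in\mathbb Z^m$ for which the polynomial $\sum_ia_iq_{s_i}$ vanishes identically.

**Definition.** The model is *regular* at $\Sigma$ if $\mathcal O$ contains a rational point, or if $p-p'\in\mathcal R$ for all $p,p'\in\mathcal O$.

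In particular, the model is regular whenever the optimal vector $p$ is unique. An infinite set of positive integers has *bounded gaps* if the differences of consecutive elements are bounded.

**Lemma 4.** *Suppose the model is regular, and let $L$ be a positive integer. There is a set $\mathcal N$ with bounded gaps such that, for each $n\in\mathcal N$:*

(i) *$y_n$ is attained by a vector $p$ with $np\in L\mathbb Z^m$;*

(ii) *there is $x_n$ such that every $\xi\in\mathcal P_n$ with $q_\xi^*=y_n$ is supported on $\mathcal T$ and has $q_\xi(x_n)=y_n$.*

**Proof.** If $\mathcal O$ contains a rational point, let $\mathcal N$ consist of the multiples of $L$ times a common denominator of that point. Then $y_n=y^*$, and Lemma 2 applies with $x_n=x^*$.

Otherwise fix $p^*\in\mathcal O$ and $0<\epsilon<1/m$. Let $\mathcal J$ be the set of integers $j$ such that every $jp_i^*$ is at distance less than $\epsilon$ from an integer $a_i$. The closure of $\{jp^*\bmod1:j\in\mathbb Z\}$ is compact, so finitely many of the $\epsilon$-neighborhoods of its points $jp^*$ cover it. Consequently every integer is within a bounded distance of $\mathcal J$.

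For large $j\in\mathcal J$, the vector $a=(a_i)$ is nonnegative, has sum $j$, and has the same support as $p^*$. Put $n=Lj$. Lemma 3(ii) gives
$$
y^*-q_{a/j}^*\le c_1L^2\epsilon^2/n^2,
$$
where $c_1$, like $c_2$ and $c_3$ below, is independent of $j$ and $\epsilon$.

Let $p$ be the vector of any design attaining $y_n$. Then $q_p^*\ge q_{a/j}^*$, and Lemma 3(i) gives $\operatorname{dist}(np,n\mathcal O)\le c_2L\epsilon$. Since $n\mathcal O\subset np^*+\mathcal R$ and $|np^*-La|\le L\epsilon\sqrt m$, we obtain
$$
\operatorname{dist}(np-La,\mathcal R)\le c_3L\epsilon.
$$
The space $\mathcal R$ is spanned by integer vectors, so the image of $\mathbb Z^m$ in $\mathbb R^m/\mathcal R$ is discrete. For a sufficiently small fixed $\epsilon$, the integer vector $np-La$ therefore belongs to $\mathcal R$. Thus $q_p$ and $q_{a/j}$ are the same polynomial.

It follows that $a/j$ attains $y_n$, and that any minimizer of $q_{a/j}$ can serve as $x_n$. Finally, $q_p(x^*)=q_{a/j}(x^*)=y^*$, so the design is supported on $\mathcal T$. ∎

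**Theorem 2.** *Suppose model (1) is regular at $\Sigma$. There is a set $\mathcal N$ with bounded gaps, and a point $x_n$ for each $n\in\mathcal N$, such that:*

(i) *a universally optimal design in $\mathcal P_n$ exists;*

(ii) *a design is universally optimal in $\mathcal P_n$ if and only if it satisfies (4)–(6) with $(x,y)=(x_n,y_n)$.*

**Proof.** Apply Lemma 4 with $L=t!$. Its first part gives a pseudo symmetric design attaining $y_n$. By Lemma 1(ii) and (3), this design solves (4)–(5). Theorem 1(ii) and Lemma 4(ii) now give both assertions. ∎

**Remark 1.** If $\mathcal O$ contains a rational point, the system in Theorem 2 is that of Zheng (2015). Otherwise $y_n<y^*$ for every $n$, and his system has no exact solution. In that case none of the designs in Theorem 2 is detected by the approximate theory.

## 4. Regularity and the two interference models

For the undirectional model, write $\tilde q_s(z)$ and $\tilde y_n$ in place of $q_s(x)$ and $y_n$. In terms of the directional model, $\tilde q_s(z)=q_s(z,z)$.

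Let $\Lambda$ be the permutation matrix that reverses the $k$ plots, and let $s'$ be the reversal of $s$. Suppose $\tilde B$ is persymmetric, that is, $\Lambda\tilde B\Lambda=\tilde B$. This holds whenever $\Sigma$ is persymmetric. Since $\Lambda H\Lambda=H'$,
$$
q_{s'}(x_1,x_2)=q_s(x_2,x_1). \tag{8}
$$
By convexity, we may take $x^*=(z^*,z^*)'$, and the two models have the same $\mathcal T$. A measure is *dual* if it gives equal weight to $\langle s\rangle$ and $\langle s'\rangle$ for all $s$. The next lemma adapts the reversal argument of Zheng (2015, Section 4) to $\mathcal P_n$.

**Lemma 5.** *Suppose $\tilde B$ is persymmetric and a pseudo symmetric dual design attains $\tilde y_n$. Then $y_n=\tilde y_n$, and that design is universally optimal in $\mathcal P_n$ under both models. Every universally optimal $\xi\in\mathcal P_n$ for the directional model has $\tilde q_\xi^*=\tilde y_n$, and satisfies (4)–(5) with $y=y_n$ and $x=(z,z)'$, where $z$ minimizes $\tilde q_\xi$.*

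**Proof.** Every design satisfies $q_\xi^*\le\tilde q_\xi^*\le\tilde y_n$. For a dual design the first inequality is an equality, by (8) and convexity. Thus $y_n=\tilde y_n$, and Lemma 1(ii) and Theorem 1(ii) apply. If $q_\xi^*=y_n$, both inequalities are equalities, so $(z,z)'$ minimizes $q_\xi$. ∎

**Theorem 3.** *For all $k\ge3$ and $t\ge2$, the conclusions of Theorem 2 hold in each of the following cases.*

(i) *$h=1$, $H_1$ is rational, and $\tilde B$ is proportional to a rational matrix. This includes the undirectional model with any rational $\Sigma$.*

(ii) *The model is directional, and $\tilde B$ is persymmetric and proportional to a rational matrix.*

(iii) *The model is any instance of (1), $\Sigma$ lies outside a Lebesgue null set determined by the model, $F(x^*)$ is invertible, and $F(x^*)^{-1}1_k$ has no zero entry. For the directional model, the last two conditions hold whenever $|x_1^*|+|x_2^*|<1$.*

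**Proof.** (i) After rescaling, all $q_s$ have rational coefficients. If $x^*$ is rational, $\mathcal O$ is a rational polytope by Lemma 2, and the model is regular.

Suppose $x^*$ is irrational. Differences of the $q_s$ with $s\in\mathcal T$ vanish at $x^*$. They are therefore rational multiples of the minimal polynomial $g$ of $x^*$ if $x^*$ is quadratic, and zero otherwise. Write $q_{s_i}=f+b_ig$ on $\mathcal T$, with $b_i$ rational and all $b_i=0$ in the second case. In the first case $g'(x^*)\ne0$. Lemma 2 then shows that, for $p,p'\in\mathcal O$, the difference $a=p-p'$ satisfies
$$
a_i=0\ \ (s_i\notin\mathcal T),\qquad \sum_ia_i=0,\qquad \sum_ia_ib_i=0.
$$
The solution space of this rational system is spanned by integer vectors, each of which satisfies $\sum_ia_iq_{s_i}\equiv0$. Hence the model is regular.

(ii) By (i), Lemma 4 applies to the undirectional model with $L=2\cdot t!$. Spread half of each resulting count evenly over its symmetric block, and adjoin the reversal of every sequence used. This gives a pseudo symmetric dual design attaining $\tilde y_n$. Lemmas 4(ii) and 5, together with Theorem 1(ii), give the conclusions.

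(iii) Regard $y^*$ as a function of $\tilde B$ in the open cone of positive definite forms on $1_k^\perp$. It is monotone and positively homogeneous, hence locally Lipschitz. By Rademacher's theorem, it is differentiable almost everywhere. Since $\tilde B=(B_k\Sigma B_k)^+$, the exceptional matrices $\Sigma$ form a null set.

For fixed $\xi$, the quantity $q_\xi^*$ is the minimum squared norm on a fixed affine space, with an inner product depending linearly on $\tilde B$. It is therefore smooth in $\tilde B$. If $q_\xi^*=y^*$, its gradient is, by (2) and Lemma 2,
$$
B_kF(x^*)(\Pi_\xi-J_k/t)F(x^*)'B_k.
$$
The function $y^*-q_\xi^*$ is nonnegative and vanishes at the given $\tilde B$. At a point of differentiability, this gradient is thus the same for all optimal $\xi$.

Take $p,p'\in\mathcal O$ and put $Z=\sum_i(p_i-p_i')\Pi_{s_i}$. We have shown that $B_kF(x^*)ZF(x^*)'B_k=0$. Hence $Z=uv'+vu'$ for some $v$, where $u=F(x^*)^{-1}1_k$. The diagonal of $Z$ is zero and $u$ has no zero entry, so $v=0$. Thus $p-p'$ solves the integer system $\sum_ia_i\Pi_{s_i}=0$. All solutions of this system have $\sum_ia_i=0$, so they lie in $\mathcal R$ by (2). This proves regularity.

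For the last assertion, let $a$ and $b$ be the sums of the negative parts and of the positive parts of $x_1^*,x_2^*$, so that $a+b<1$. The map $u\mapsto1_k-x_1^*Hu-x_2^*H'u$ is a contraction in the maximum norm. It maps the cube $[0,1/(1-a)]^k$ into itself, and every coordinate of the image is at least $1-b/(1-a)>0$. Hence $F(x^*)$ is invertible and $F(x^*)^{-1}1_k$ is positive. ∎

**Remark 2.** Case (ii) covers all stationary errors with rational autocorrelations, such as AR(1) errors with a rational parameter. Case (i) covers the two-dimensional model of Hedayat, Xu and Zheng (2017) with rational $\Sigma$, including the cases in which they found $x^*$ to be irrational. Whether the conclusions of Theorem 2 hold for every $\Sigma$ is not settled here.

## 5. The numbers of blocks for type-$H$ covariance matrices

Let $\Sigma=aI_k+b1_k'+1_kb'$. Then $\tilde B=B_k/a$, so Theorem 3 applies to both models for all $k$ and $t$. We may assume $\tilde B=B_k$. This section treats the irrational case $t\ge k\ge4$. Define
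$$
g(z)=2z^2-(2k-3)z+1,\qquad D=(2k-3)^2-8,\qquad z^*=\frac{2k-3-\sqrt D}{4},
$$
$$
f(z)=k(k-1)-4(k-1)z+\gamma z^2,\qquad \gamma=2k^2-6k+6-\frac{2k-4}{t},
$$
$$
\theta=\frac{2(k-1)-\gamma z^*}{\sqrt D},\qquad z(u)=\frac{2(k-1)-(2k-3)u}{\gamma-4u},\qquad \psi_n(w)=\frac{D(w-n\theta)^2}{n\gamma-4w}.
$$
Note that $\gamma\ge13$. Let $\mathcal T_0$ consist of the sequences in which no pair of plots carries equal treatments, except possibly the first two plots and the last two. Let $w_s\in\{0,1,2\}$ count these equal pairs. The support $\mathcal T_0$ is due to Kunert and Martin (2000) and Kunert and Mersmann (2011). We need a quantitative version of their result.

**Lemma 6.** (i) *The numbers $z^*$ and $\theta$ are quadratic irrationals, $0<\theta<1$, and $z(\theta)=z^*$.*

(ii) *If $s\in\mathcal T_0$, then $k\tilde q_s=f-2w_sg$. Otherwise $k\tilde q_s(z^*)<f(z^*)-1/k$.*

(iii) *If $\xi\in\mathcal P_n$ is supported on $\mathcal T_0$ and has total $w=\sum_snp_sw_s$, then $\tilde q_\xi$ is minimized at $z(w/n)$, and*
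$$
kn\tilde q_\xi^*=nf(z^*)-\psi_n(w).
$$

(iv) *In both models, $y^*=f(z^*)/k$ and $\mathcal T=\mathcal T_0$.*

**Proof.** (i) Since $(2k-4)^2<D<(2k-3)^2$, the root $z^*$ of $g$ is irrational. It lies in $(0,1/4)$, so $(2k-3)z^*=1+2(z^*)^2$ lies in $(1,9/8)$. Also $k-2<\gamma/(2k-3)<k$, whence $k-2<\gamma z^*<9k/8$. The numerator of $\theta$ thus lies in $(0,k)$, while $\sqrt D>k$.

The point $z(u)$ is the vertex of $f-2ug$. Since $g'(z^*)=-\sqrt D$ and $f'(z^*)=-2\theta\sqrt D$, we have $z(\theta)=z^*$. This also shows that $\theta$ is irrational.

(ii) Formula (2) gives
$$
k\tilde q_s(z)=f(z)+2\sum_{i<j}(\Pi_s)_{ij}\,kM_{ij}(z),
$$
$$
kM_{ij}(z)=2kz\,\mathbb I_{j-i=1}+kz^2\,\mathbb I_{j-i=2}-c_ic_j\qquad(i<j),
$$
where $c_1=c_k=1+z$ and $c_i=1+2z$ otherwise. For the two end pairs, $kM_{ij}=-g(z)$. At $z=z^*$ we have $2kz=(1+z)(1+2z)$. There, the other adjacent pairs give $-z(1+2z)$, pairs at distance two give at most $kz^2-2kz$, and the remaining pairs give less than $-1$. All these values are less than $-z^*$, and $2z^*>1/k$.

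(iii) The polynomial $nf-2wg$ has leading coefficient $n\gamma-4w>0$. At $z^*$ it has value $nf(z^*)$ and derivative $2\sqrt D(w-n\theta)$.

(iv) By (ii), the maximum of $\tilde q_s(z^*)$ is $f(z^*)/k$, attained exactly on $\mathcal T_0$. A measure on $\mathcal T_0$ with $\sum_sp_sw_s=\theta$ has zero derivative at $z^*$. Hence $z^*$ minimizes $\max_s\tilde q_s$, and (8) carries this over to the directional model. ∎

Let $w_n$ be the integer nearest to $n\theta$, and put $\delta_n=|w_n-n\theta|$ and $z_n=z(w_n/n)$.

A type I orthogonal array is a $k\times L$ array on $t$ symbols in which every two rows contain each ordered pair of distinct symbols equally often, and no pair of equal symbols. One always exists with $L=t!/(t-k)!$. If $t$ is a prime power, the affine maps of $\mathrm{GF}(t)$ give one with $L=t(t-1)$.

**Theorem 4.** *Let $t\ge k\ge4$, and suppose a $k\times L$ type I orthogonal array exists. Suppose also that*
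$$
L\mid n,\qquad 2L\mid w_n,\qquad \delta_n\le\tfrac12-\tfrac1n. \tag{9}
$$
*Then universally optimal designs in $\mathcal P_n$ exist under the directional model. They are precisely the solutions in $\mathcal P_n$ of (4)–(6) with*
$$
x=(z_n,z_n)',\qquad y=y_n=\frac{f(z^*)}k-\frac{\psi_n(w_n)}{kn}.
$$
*The same holds under the undirectional model, with $x=z_n$ and with $2L\mid w_n$ weakened to $L\mid w_n$. The two sets of admissible $n$ have densities $1/(2L^2)$ and $1/L^2$, respectively.*

**Proof.** We have $0\le w_n\le n$, so $A=n\gamma-4w_n\ge9n$. The function $\psi_n$ is convex where its denominator is positive, with its minimum at $n\theta$. Comparing with $w_n\pm1$ shows that every other integer $w\in[0,2n]$ satisfies
$$
\psi_n(w)-\psi_n(w_n)\ge D\left[\frac{(1-\delta_n)^2}{A+4}-\frac{\delta_n^2}{A}\right]=D\,\frac{(1-2\delta_n)A-4\delta_n^2}{A(A+4)}>0. \tag{10}
$$
Since $\gamma-4>(D-1)/2$ and $n\ge L\ge k$, we also have $\psi_n(w_n)<1/n\le1/k$. By Lemma 6(ii), any design using a sequence outside $\mathcal T_0$ has $kn\tilde q_\xi^*<nf(z^*)-1/k$. Hence the designs attaining $\tilde y_n$ are exactly those on $\mathcal T_0$ with total $w_n$.

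Given a sequence $(t_1\cdots t_k)$ with entries at most $k$, take rows $t_1,\ldots,t_k$ of the array and read the columns as blocks. These $L$ blocks lie in the symmetric block of the sequence. They form a pseudo symmetric design, since the matrix of treatment counts for any two plots is a multiple of $I_t$ or of $J_t-I_t$. Put
$$
s^{(0)}=(1\ 2\cdots k),\qquad s^{(2)}=(1\ 1\ 2\cdots k{-}2\ \ k{-}2).
$$
Use copies of the array to form $n-w_n/2$ blocks from $\langle s^{(0)}\rangle$ and $w_n/2$ blocks from $\langle s^{(2)}\rangle$. This design is pseudo symmetric and dual, and it attains $\tilde y_n$. Lemma 5 and Theorem 1(ii) give the result.

For the undirectional model, use $n-w_n$ blocks from $\langle s^{(0)}\rangle$ and $w_n$ blocks from $\langle(1\ 1\ 2\cdots k{-}1)\rangle$, and apply Theorem 1(ii). The densities follow from the equidistribution of $j\theta/2$ and $j\theta$ modulo one, with $n=jL$. ∎

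Existence conditions for optimal designs usually require only that $n$ be a multiple of a fixed integer. The next theorem shows that no such condition can replace (9). Its proof is in the Appendix.

**Theorem 5.** *Let $t\ge k\ge4$. There is a set $\mathcal E$ with $|\mathcal E\cap[1,N]|=O(\sqrt N)$, containing every $n$ with $\delta_n>1/2-n^{-1/2}$, that has the following property. Suppose $n\notin\mathcal E$, $t\mid n$ and $2t\mid w_n$. If, under either model, some design is both $T$-optimal and $E$-optimal in $\mathcal P_n$, then $t-1$ divides both*
$$
nk(k-1)-2w_n\qquad\text{and}\qquad(2k-3)w_n-2(k-1)n. \tag{11}
$$

**Corollary 1.** *Let $t\ge k\ge4$.*

(i) *Under either model and for every positive integer $L_0$, the multiples $n$ of $L_0$ for which $\mathcal P_n$ has no universally optimal design form a set of positive lower density.*

(ii) *Let $t$ be a prime power, $t(t-1)\mid n$, $2t\mid w_n$ and $n\notin\mathcal E$. Under the undirectional model, a universally optimal design in $\mathcal P_n$ exists if and only if $(t-1)\mid w_n$. If $t$ is even, the same holds under the directional model.*

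**Proof.** When $(t-1)\mid n$, condition (11) says that $t-1$ divides $2w_n$ and $(2k-3)w_n$, and hence $w_n$. With Theorem 4, this gives (ii). By equidistribution, a positive proportion of the multiples of $L_0t(t-1)$ have $w_n\equiv2t\pmod{2t(t-1)}$. Since $t-1$ does not divide $2t$, this gives (i). ∎

**Remark 3.** Theorems 4 and 5 each decide a set of $n$ of positive density. They do not decide every $n$.

## 6. Examples

Let $k=t=5$ and $\Sigma=I_5$. For each of the 20 pairs $(a,b)$ of residues modulo 5 with $b\ne0$, take
$$
(a,\ a+b,\ a+2b,\ a+3b,\ a+4b)\ \text{ twice},\qquad (a,\ a,\ a+b,\ a+2b,\ a+2b)\ \text{ once}.
$$
Here $n=60$ and $n\theta\approx40.287$, so (9) holds with $L=20$. Under both models, this design is universally optimal among all designs with 60 blocks. Its information matrix is $(4523/83)B_5\approx54.49398B_5$. The approximate bound, about $54.49410B_5$, is unattainable. All other universally optimal designs of this size are found by solving (4)–(6) with $z_{60}=25/166$ and $60y_{60}=18092/83$.

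The table lists this case and two further instances of (9).

| $k$ | $t$ | $L$ | $n$ | $n\theta$ | $w_n$ | $z_n$ |
|---|---|---|---|---|---|---|
| 5 | 5 | 20 | 60 | 40.287 | 40 | 25/166 |
| 5 | 7 | 42 | 126 | 83.596 | 84 | 35/236 |
| 4 | 4 | 12 | 408 | 311.716 | 312 | 37/169 |

## Appendix: Proof of Theorem 5

We construct one competitor for the $T$-criterion and another for the $E$-criterion. A design that is at least as good as both will be shown to satisfy (11).

Constants depend only on $k$ and $t$. We use two standard consequences of the bounded partial quotients of a real quadratic irrational $\vartheta$:

- **(Q1)** $\operatorname{dist}(j\vartheta,\mathbb Z)\ge c/j$ for all $j\ge1$.
- **(Q2)** For $R\ge1$, every real number is within $O(1/R)$ of some $a+j\vartheta$, with $a,j$ integers and $|j|\le R$.

Put into $\mathcal E$ all small $n$ and all $n$ with $\delta_n>1/2-n^{-1/2}$. By (Q1), integers of the latter kind in $[N,2N]$ are separated by a constant times $\sqrt N$, so there are $O(\sqrt N)$ of them. From now on $n$ is not one of these integers, $t\mid n$ and $2t\mid w_n$. Note that $z_n-z^*=O(1/n)$.

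Put $G=H+H'$ and $K=H-H'$. Replacing $(H,H')$ by $(G,K)$ leaves $C_d$ unchanged. We use this parametrization, and write $\Delta_d(z)$ and $W_d(z)$ for the values at $x=(z,0)'$. For an integer combination $\nu$ of sequences, put $\nu[A]=\sum_s\nu_sT_s'AT_s$. Then
$$
\Delta_d(z)=B_t\big(d[B_k]+z\,d[GB_k]+z\,d[GB_k]'+z^2d[GB_kG]\big)B_t,
$$
and the two blocks of $W_d(z)$ are
$$
W_+(z)=\big(d[GB_k]+z\,d[GB_kG]\big)B_t,\qquad W_-(z)=\big(d[K'B_k]+z\,d[K'B_kG]\big)B_t.
$$
For the undirectional model, omit $W_-$. The matrices $B_k,GB_k,GB_kG$ are *even*, meaning $\Lambda A\Lambda=A$. The matrices $K'B_k,K'B_kG$ are *odd*, meaning $\Lambda A\Lambda=-A$.

Let $\mathcal U_+$ be the space of symmetric $t\times t$ matrices with zero diagonal and zero row sums. Let $\mathcal U_-$ be the space of antisymmetric matrices with zero row sums. These are the irreducible representations of the symmetric group indexed by $(t-2,2)$ and $(t-2,1,1)$. Each $\mathcal U_\pm$ therefore has a basis consisting of matrices $Y=uv'\pm vu'$, where $u=e_i-e_j$ and $v=e_{i'}-e_{j'}$ involve four distinct treatments. Fix such bases.

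*Step 1: A starting design.* Label the treatments modulo $t$. Let $d_0$ have $n-w_n/2$ blocks from $\langle s^{(0)}\rangle$ and $w_n/2$ blocks from $\langle s^{(2)}\rangle$. Use as many complete copies of each symmetric block as possible. The remaining counts are bounded multiples of $t$, and we fill them with complete sets of translates of $s^{(0)}$ and $s^{(2)}$. Every sequence in the two symmetric blocks then occurs at least $cn$ times.

The design $d_0$ is invariant under translation of the labels, so $d_0[A]$ is circulant. It is also invariant under reversal followed by negation of the labels. Hence $d_0[A]$ is symmetric for even $A$ and antisymmetric for odd $A$.

The complete copies contribute only completely symmetric matrices. Thus, for each of our even matrices $A$, the matrix $d_0[A]B_t$ is a multiple of $B_t$ plus a bounded element of $\mathcal U_+$. For each odd one, it is a bounded element of $\mathcal U_-$.

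*Step 2: Integer moves.* A *move* is an integer combination of sequences in these two symmetric blocks whose coefficients sum to zero on each.

Take $u,v$ as above, let $\sigma,\rho$ be the corresponding transpositions, and put $\alpha=T_su$ and $\zeta=T_sv$. Since $T_{\sigma s}=T_s-\alpha u'$ and $T_{\rho s}=T_s-\zeta v'$, the move $\nu=s-\sigma s-\rho s+\sigma\rho s$ satisfies
$$
\nu[A]=(\alpha'A\zeta)uv'+(\zeta'A\alpha)vu'.
$$
Adding or subtracting the relabeled move that interchanges $u$ and $v$ gives the effect $\alpha'(A\pm A')\zeta\,(uv'\pm vu')$. Next add the reversed move in the plus case, and subtract it in the minus case. In the plus case this doubles the effect on even matrices and cancels it on odd ones. In the minus case it does the opposite.

The table gives $\alpha'(A\pm A')\zeta/2$, with the plus sign for even $A$ and the minus sign for odd $A$. Here $\eta=1/4$ if $k=4$, and $\eta=0$ otherwise. Starred entries are not needed.

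| $(\alpha,\zeta)$ | $B_k$ | $GB_k$ | $GB_kG$ | $K'B_k$ | $K'B_kG$ |
|---|---|---|---|---|---|
| $(e_1-e_2,\ e_3-e_4)$ | $0$ | $-1$ | $2+\eta$ | $-1$ | $2-\eta$ |
| $(e_1-e_3,\ e_2-e_4)$ | $0$ | $1$ | $\eta$ | $3$ | $-\eta$ |
| $(e_1+e_2,\ e_{k-1}+e_k)$ | $-4/k$ | $*$ | $*$ | $*$ | $*$ |

The first two rows are realized in $\langle s^{(0)}\rangle$. The third is realized in $\langle s^{(2)}\rangle$, whose sequences omit at least two treatments. The three even columns have rank three, and the two odd columns have rank two.

Consequently there is a fixed positive integer $\kappa$ with the following properties, for all integers $a_0,a_1,a_2$.

- For each basis element $Y$ of $\mathcal U_+$, some move adds $\kappa(a_0+2a_1z+a_2z^2)Y$ to $\Delta_d(z)$, adds $\kappa(a_1+a_2z)Y$ to $W_+(z)$, and leaves $W_-$ unchanged.
- For each basis element $Y$ of $\mathcal U_-$, some move adds $\kappa(a_1+a_2z)Y$ to $W_-(z)$ and leaves $\Delta_d$ and $W_+$ unchanged.

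The coefficients of these moves are $O(\max_i|a_i|)$. Moves do not change $\operatorname{tr}\Delta_d(z)$.

*Step 3: Two competitors.* By (Q2), moves of size $O(\sqrt n)$ applied to $d_0$ reduce all $\mathcal U_\pm$-coordinates of $W_\pm(z^*)$ to $O(n^{-1/2})$. Call the resulting design $d_1$. The same bound holds at $z_n$, since these coordinates have slopes $O(\sqrt n)$ in $z$. The $B_t$-component of $W_+(z_n)$ vanishes, because $z_n$ minimizes $\operatorname{tr}\Delta_{d_1}(z)$.

The design $d_1$ has the same support as $d_0$, with all frequencies at least a constant times $n$. Hence $E_{d_111}^+=O(1/n)$, and (3) gives
$$
\operatorname{tr}C_{d_1}=ny^*-\psi_n(w_n)/k-O(n^{-2}). \tag{12}
$$

Start again from $d_0$, and fix a small $\epsilon>0$. By (Q2), triples $(a_0,a_1,0)$ of size $O(\epsilon n)$ reduce all $\mathcal U_+$-coordinates of $\Delta_{d_0}(z^*)$ to $O(1/(\epsilon n))$. Adding $(2,-(2k-3),4)$ to a triple leaves $a_0+2a_1z^*+a_2(z^*)^2$ unchanged, and changes $a_1+a_2z^*$ by $-\sqrt D$. We can therefore also arrange that $a_1+a_2z^*=O(1)$, while keeping the size $O(\epsilon n)$.

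For sufficiently small $\epsilon$, all frequencies remain at least a constant times $n$. The resulting design $d_2$ has $W_{d_2}(z^*)=O(1)$, since also $\operatorname{tr}W_+(z^*)=\sqrt D(w_n-n\theta)/k$. By (3),
$$
C_{d_2}=ny^*B_t/(t-1)+O(1/n). \tag{13}
$$

*Step 4: Consequences of optimality.* Let $d$ be both $T$- and $E$-optimal. The gap in (10) is now at least $cn^{-3/2}$. Comparison with (12), using Lemmas 1 and 6, shows that $d$ is supported on $\mathcal T_0$ with total $w_n$.

The subtracted term in (3) at $z_n$ then has trace $O(n^{-2})$. Since $E_{d11}=O(n)$ and the columns of $W_d$ lie in its range,
$$
W_d(z_n)=O(n^{-1/2}). \tag{14}
$$
By $E$-optimality and $\operatorname{tr}C_d\le ny^*$, formula (13) holds for $C_d$ as well. By (3), it also holds for $\Delta_d(z_n)$.

Let $P(z)$ be any entry of
$$
kt^2\big[(t-1)\Delta_d(z)-\operatorname{tr}(\Delta_d(z))B_t\big].
$$
This is an integer polynomial of degree at most two. Its height $\|P\|$, the largest absolute value of a coefficient, is $O(n)$. The derivative of $\Delta_d$ in $z$ is $B_tW_++W_+'B_t$. Therefore
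$$
P(z_n)=O(1/n),\qquad P'(z_n)=O(n^{-1/2}), \tag{15}
$$
and consequently $P(z^*)=O(1/n)$ and $P'(z^*)=O(1)$.

*Step 5: Few values of $n$ allow $P\ne0$.* The number $2z^*$ is an algebraic integer. Let $Q$ be an integer polynomial of degree at most two that is not an integer multiple of $g$. Then $4Q(z^*)$ has nonzero integer norm, so
$$
|Q(z^*)|\ge c/\|Q\|. \tag{16}
$$

Consider all polynomials $P$ arising in Step 4 for $n\in[N,2N]$. Their values at $z^*$ are $O(1/N)$, and by (16) distinct values are separated by a constant times $1/N$. Two polynomials with the same value differ by a multiple of $g$, and this multiple is bounded because $P'(z^*)=O(1)$. Hence only $O(1)$ polynomials arise.

Fix a nonzero one, $P$. It is not a multiple of $g$, since $g'(z_n)\to-\sqrt D$ while $P'(z_n)=O(N^{-1/2})$. By (16), $\|P\|\ge cN$. As $P(z^*)$ and $P'(z^*)$ are bounded, the coefficient of $z^2$ in $P$ has order $N$. Thus (15) places $z_n$ within $O(N^{-3/2})$ of the zero of $P'$.

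Suppose $P$ arises for two values $n<n'$. The derivative of $z(u)$ is nonzero, because $\gamma(2k-3)>8(k-1)$. Hence $w_{n'}/n'-w_n/n=O(N^{-3/2})$. With $j=n'-n$,
$$
w_{n'}-w_n-j\theta=n'\Big(\frac{w_{n'}}{n'}-\frac{w_n}{n}\Big)+j\Big(\frac{w_n}{n}-\theta\Big)=O(N^{-1/2}+j/N).
$$
By (Q1), this forces $j\ge c\sqrt N$. Therefore only $O(\sqrt N)$ values of $n\in[N,2N]$ allow a nonzero $P$. Add these values to $\mathcal E$. Summing over dyadic intervals gives $|\mathcal E\cap[1,N]|=O(\sqrt N)$.

*Step 6: Divisibility.* For $n\notin\mathcal E$, the matrix $\Delta_d(z)$ is a multiple of $B_t$ for every $z$. Thus $B_td[B_k]B_t$ and the symmetric part of $B_td[GB_k]B_t$ are multiples of $B_t$.

The antisymmetric part of $B_td[GB_k]B_t$ equals that of $B_tW_+(z_n)$. Its entries lie in $(2kt^2)^{-1}\mathbb Z$, and they are $O(n^{-1/2})$ by (14). Hence it vanishes.

Each of the integer matrices $X=k\,d[B_k]$ and $X=k\,d[GB_k]$ therefore satisfies $B_tXB_t=aB_t$, where $a=(e_1-e_2)'X(e_1-e_3)$ is an integer. So $t-1$ divides $\operatorname{tr}(B_tXB_t)$ in both cases. These two traces are the constant coefficient and half the linear coefficient of $k\operatorname{tr}\Delta_d=nf-2w_ng$, which are the numbers in (11). ∎
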